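# Sharing One Index among Arbitrarily Many Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple purpose nearest neighbor search, one index must serve every weighted sum of $G$ dissimilarities, with the weights revealed at query time. The problem contains partial match, so a cost exponential in $G$ is expected in the worst case. We identify the property of the data that governs this cost. It is a scale-sensitive *sharing dimension* $t$, the largest number of dissimilarities that vary independently around one point. For arbitrary metrics, we reduce search with query-time weights to search with fixed weights, keeping the query exponent and paying a factor nearly polynomial in $G^t$. Conversely, any explicit family with unbounded sharing dimension needs almost linear query time under the strong exponential time hypothesis. When all weighted sums have doubling dimension at most $k$ and the distances span $B$ binary scales, we construct a single graph of degree $(GB)^{O(k)}$. In time $(GB/\varepsilon)^{O(k)}$ it returns an $\varepsilon$-approximate Pareto front, which answers all weightings at once. Unlike for a single metric, the dependence on $B$ cannot be removed.

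## I. Introduction

A large data collection is usually indexed before anyone knows what it will be asked. Its items can be compared by color, text, price, stability and many other criteria, and each user mixes these differently. For one fixed dissimilarity, approximate nearest neighbor search (ANNS) is handled by locality sensitive hashing (LSH) in high dimension [2], [3], and by cover trees and their relatives in low intrinsic dimension [4], [5].

Pronobis et al. [1] asked for one index that serves all weighted sums of $G$ dissimilarities. They shared hash codes among the dissimilarities, searched the codes with a cover tree, and named Pareto-front retrieval as a future goal. Their recommended code has an additive error, and the time bound they quote is that of a cover tree for one fixed metric.

Other approaches include multi-metric trees [6] and graphs built from Pareto-optimal neighbors [9], [10], whose efficiency is established empirically. Asymmetric hashing [7] has exponents that depend on the search radius relative to the range of the data. There are also guarantees for a list of weight vectors given in advance [8], for metrics within a bounded factor of the indexed one [11], and for range queries in products of doubling metrics [12]. We know of no earlier sublinear-time method with a multiplicative guarantee for all weights and radii that avoids a cost exponential in $G$. Since weights in $\{0,1\}$ already express partial match, such a method must use some property of the data.

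In this paper, we determine which property is needed. We call it the *sharing dimension*, and prove three results.

1. **Small sharing dimension suffices.** Our first method, the multiple purpose index with group sampling (mp-GS), turns any fixed-weight data structure into one for all weights, with the same query exponent. The metrics are arbitrary, and the data may be high-dimensional (Theorem 1).
2. **In low intrinsic dimension, all weights can be answered at once.** Our second method, the multiple purpose index with joint pruning (mp-JP), is a deterministic graph that returns an approximate Pareto front. The classical size bound for such fronts is $O(B/\varepsilon)^{G-1}$ [13]. We obtain $(GB/\varepsilon)^{O(k)}$, where $k$ is the doubling dimension (Theorem 2).
3. **The restrictions are necessary.** Under the strong exponential time hypothesis (SETH), every explicit family with unbounded sharing dimension is hard (Theorem 3). Under the same hypothesis, the single-metric bounds for doubling spaces do not extend to weighted sums (Theorem 4).

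## II. Background

This section collects the known results that we use. Logarithms are to base 2.

**Definition 1** ($c$-ANNS). Let $\mathcal X$ be a pool of $N\ge2$ samples and $D$ a pseudometric. Given a query $q$, $c$-ANNS reports a sample $z$ with $D(q,z)\le c\min_{x\in\mathcal X}D(q,x)$.

**Definition 2** (Doubling dimension). The pool has doubling dimension at most $k$ under $D$ if every subset can be partitioned into at most $2^k$ parts, each with at most half its diameter.

For a single metric, $(1+\varepsilon)$-ANNS then takes time $2^{O(k)}\log N+\varepsilon^{-O(k)}$, regardless of the ratio between the largest and smallest distances [5].

**Proposition 1** (Euclidean hashing [3], with the reduction of [2]). *Let $c'>c>1$, and let $\rho_u,\rho_q\ge0$ satisfy $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}$. Euclidean $c'$-ANNS can be solved with space $N^{1+\rho_u+o(1)}$ and query time $N^{\rho_q+o(1)}$, up to factors polynomial in the dimension. One may take $\rho_u=\rho_q=1/(2c^2-1)$.*

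A function class *fat-shatters* a set $T$ with margin $\beta$ if there are thresholds $\theta_g$ such that, for every $S\subseteq T$, some function is at least $\theta_g+\beta$ at each $g\in S$ and at most $\theta_g-\beta$ at each $g\in T\setminus S$.

**Proposition 2** (Uniform convergence [14], [15]). *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $t\ge1$ and $0<\tau\le1/2$. Suppose that a class of $[0,1]$-valued functions on a finite set fat-shatters no more than $t$ points with margin $c_0\tau$. Take at least $C_0t\tau^{-2}\log^2(1/\tau)$ independent draws from any distribution. With probability at least $0.9$, all empirical means are within $\tau$ of their expectations.*

**Proposition 3** (Orthogonal vectors [16], [17]). *Assume SETH for randomized algorithms, and let $\delta>0$. No data structure preprocesses $N$ vectors in $\{0,1\}^m$, $m=\lceil\log N\log\log N\rceil$, in polynomial time and then decides in time $N^{1-\delta}$, with bounded error, whether a query vector is orthogonal to one of them.*

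This form follows by cutting an instance with $n$ vectors of dimension $O(\log n)$ into blocks of size $N=n^{\alpha}$, for a small constant $\alpha$.

## III. Proposed Methods and Theory

We first define the problem and its parameters. We then describe the two methods, followed by the lower bounds.

### A. Problem Setting

Let $\mathcal M$ be a set with pseudometrics $d_1,\dots,d_G$, $G\ge2$, which we call *groups*. Let $\mathcal X\subseteq\mathcal M$ and fix $p\in[1,2]$. A query consists of a point $q\in\mathcal M$ and weights $w\in[0,\infty)^G$. It asks for ANNS under

$$D_w(q,x)=\Big(\sum_{g=1}^G w_g\,d_g(q,x)^p\Big)^{1/p}.\tag{1}$$

We rescale each group so that distances between samples lie in $\{0\}\cup[1,2^B]$, for an integer $B\ge2$. No such restriction applies to queries or weights. An arithmetic operation or an evaluation of one $d_g$ has unit cost.

The multiple purpose dissimilarity of [1] is $D_w^2$ with $p=2$ and three Euclidean groups per feature group. Its cosine term is the squared distance between normalized vectors. Its inner product term $2(1-q^\top x)$ is the squared distance between $(q;\sqrt{1-\|q\|^2};0)$ and $(x;0;\sqrt{1-\|x\|^2})$. Several query vectors in one group can be replaced by their weighted mean, with one extra query coordinate holding the square root of their variance.

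**Definition 3** (Sharing dimension). Let $0<\eta\le1/2$. A set $T$ of groups is *$\eta$-shattered at* $x\in\mathcal M$ if there are radii $r_g>0$ such that every $S\subseteq T$ has a witness $y_S\in\mathcal X$ with

$$(1+\eta)r_g\le d_g(x,y_S)\le r_g/\eta\quad(g\in S),\qquad d_g(x,y_S)\le r_g\quad(g\in T\setminus S).\tag{2}$$

Let $t_\eta(x)$ be the largest size of such a set. The sharing dimension of the pool is $t_\eta(\mathcal X)=\max_{x\in\mathcal X}t_\eta(x)$.

This is a fat-shattering dimension in which the groups play the role of the points. It can only increase as $\eta$ decreases, and it never exceeds $\min\{G,\log N\}$.

**Definition 4** (Joint doubling dimension). The pool has joint doubling dimension at most $k$, where $k\ge1$, if it has doubling dimension at most $k$ under every $D_w$.

In that case $t_\eta(x)=O(k\log(1/\eta))$ for all $x\in\mathcal M$ (Lemma 6). Section IV shows that the sharing dimension can be far smaller than $k$.

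### B. Multiple Purpose Index with Group Sampling (mp-GS)

Our first method uses an arbitrary *fixed-weight scheme* with parameters $c,A\ge1$ and $\rho_u,\rho_q\ge0$. For any given $w$ and any $n$ samples, such a scheme builds, in time polynomial in $A$ and $n$, a structure of size $An^{1+\rho_u}$. The structure answers each $c$-ANNS query under $D_w$ in time $An^{\rho_q}$, with probability at least $2/3$.

The construction rests on the fact that, seen from one point, the samples have few essentially different distance profiles.

**Lemma 1.** *Let $h,t\ge1$ be integers, $\sigma=2^{4h+5}$ and $\eta\le2^{-2h-6}$. If $t_\eta(x)\le t$, then $\mathcal X$ can be partitioned in polynomial time into $\exp(O_h(t\log^{1+1/h}(GB)))$ classes such that any two members $y,y'$ of a class satisfy $d_g(x,y)\le\sigma d_g(x,y')$ for all $g$.*

(The proof is in Appendix B.) We call these the *classes around $x$*. The lemma adapts the sup-norm entropy bound of Rudelson and Vershynin [18] to the two-sided condition (2).

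Given $\delta>0$, put $h=\lceil1/\delta\rceil$. A small constant $\tau$ and a sample size $s=O(t)$ are fixed in Appendix C. The index has four parts.

1. *Layers.* Choose a root sample and let $\mathcal X_0=\mathcal X$. For $0<i<h$, the layer $\mathcal X_i$ keeps the root, and keeps each other member of $\mathcal X_{i-1}$ independently with probability $N^{-1/h}$. The layer $\mathcal X_h$ contains only the root. The *height* of a sample is the last layer containing it.
2. *Links.* In each class around a sample $z$, the sample $z$ links to all members of maximum height. This is a class-wise version of the bunches of Thorup and Zwick [21].
3. *Buckets.* For each sample $y$, class $C$ around $y$, and $i<h$, let $P(y,C,i)=\{z\in C\cap\mathcal X_i:\ z\text{ links to }y\}$.
4. *Fixed-weight structures.* Let $\mathcal W$ consist of all sums of at most $s$ vectors $s^{-1}u^{-p}\mathbf e_g$, where $\mathbf e_g$ is a coordinate vector and $u$ is a power of two in $[1/2,\,2^{B+1}/\tau]$. For every nonempty bucket and every $\hat w\in\mathcal W$, store $O(\log(hN|\mathcal W|))$ independent fixed-weight structures. Their joint answer is the best of their answers under $D_{\hat w}$.

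To *probe* a nonempty bucket $P=P(y,C,i)$ with a query $(q,w)$, take any $z_0\in P$. Let $u_g$ be $d_g(q,y)+\sigma d_g(y,z_0)$ rounded up to a power of two, with zero left as zero. Put $U=(\sum_gw_gu_g^p)^{1/p}$. If $U=0$, return $z_0$. Otherwise, draw groups $g_1,\dots,g_s$ independently with probabilities $w_gu_g^p/U^p$, and form

$$\hat w=\frac1s\sum_{l}u_{g_l}^{-p}\,\mathbf e_{g_l},\tag{3}$$

omitting the terms with $u_{g_l}\notin[1/2,\,2^{B+1}/\tau]$. Return the joint answer to $q$ of the structures stored for $(P,\hat w)$.

The search computes a point $y_i\in\mathcal X_i$ for each layer, starting from the root $y_h$. For $i=h-1,\dots,0$, it sets $y_i=y_{i+1}$ and runs the following *round*:

- For every $j\ge i$, probe every nonempty bucket $P(y_j,C,i)$ independently $O(\log(hGB))$ times.
- Replace $y_i$ by the point closest to $q$ under $D_w$ among $y_i$ and the returned points.

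The round is repeated if $D_w(q,y_i)$ fell below half its previous value. The output is $y_0$.

**Theorem 1.** *For every $c\ge1$ and $\varepsilon,\delta\in(0,1]$, there are $\eta,K>0$ such that the following holds. Suppose that $t_\eta(\mathcal X)\le t$, where $t\ge1$, and that $\mathcal X$ has a fixed-weight scheme with parameters $(c,A,\rho_u,\rho_q)$. Put*

$$H=\exp\big(Kt\log^{1+\delta}(GB)\big).$$

*Then mp-GS is built in time polynomial in $N$, $A$ and $H$. Its expected size is at most $AHN^{1+\rho_u+\delta}\log N$, and its query time is at most $AHN^{\rho_q}\log N$. For each query $(q,w)$, with probability at least $0.9$, it solves*

- *$(1+\varepsilon)c$-ANNS under $D_w$, if $t_\eta(q)\le t$;*
- *$(1+\varepsilon)(c+2)$-ANNS under $D_w$, with no assumption on $q$.*

(The proof is in Appendix C.) Combining the theorem with Proposition 1 gives the following.

**Corollary 1.** *Let the groups be Euclidean, $p=2$, $c>1$, and $t\log^{1+\delta}(GB)=o(\log N)$. The guarantees of Theorem 1 then hold with query time $N^{\rho_q+o(1)}$ and space $N^{1+\rho_u+\delta+o(1)}$, up to factors polynomial in the dimension, for every pair $(\rho_u,\rho_q)$ in Proposition 1.*

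### C. Multiple Purpose Index with Joint Pruning (mp-JP)

Our second method does not need to know the weights even at query time.

**Definition 5** ($\varepsilon$-summary). A set $F\subseteq\mathcal X$ is an $\varepsilon$-summary for $q$ if, for every $y\in\mathcal X$, some $z\in F$ satisfies

$$d_g(z,y)\le\varepsilon\,d_g(q,y)\quad\text{for all }g.\tag{4}$$

Condition (4) gives $d_g(q,z)\le(1+\varepsilon)d_g(q,y)$ in all groups simultaneously. A summary is therefore an approximate Pareto front. It contains a $(1+\varepsilon)$-approximate nearest neighbor for every $D_w$, and for every other monotone norm of the $G$ distances.

The procedure $\mathrm{Prune}(q,Y,\varepsilon)$ scans $Y\subseteq\mathcal X$ and keeps $y$ unless a point $z$ kept earlier satisfies (4). For one metric, this is the pruning test of DiskANN [22], analyzed by Indyk and Xu [23]. Here a point is discarded only if all $G$ tests agree, so one might expect exponentially many survivors. The next lemma shows that there are few.

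**Lemma 2.** *If the joint doubling dimension is at most $k$, then $\mathrm{Prune}(q,Y,\varepsilon)$ keeps at most $(GB/\varepsilon)^{O(k)}$ points, for all $q\in\mathcal M$, $Y\subseteq\mathcal X$ and $\varepsilon\in(0,1]$.*

(The proof is in Appendix D.)

The mp-JP index is a directed graph on $\mathcal X$ in which the out-neighbors of each sample form a $1/4$-summary for that sample. Given $q$ and $\varepsilon$, let $F_0$ consist of any one sample, and compute

$$F_{i+1}=\mathrm{Prune}\big(q,\ \{\text{out-neighbors of members of }F_i\},\ \varepsilon/4\big).$$

The output is $F_{B+1}$.

**Theorem 2.** *Suppose that the joint doubling dimension is at most $k$. An mp-JP graph of out-degree $(GB)^{O(k)}$ can be built deterministically in time $(GB)^{O(k)}N\log N$. For every $q\in\mathcal M$ and $\varepsilon\in(0,1]$, the search returns an $\varepsilon$-summary for $q$ in time $(GB/\varepsilon)^{O(k)}$. All implied constants are absolute.*

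(The proof is in Appendix E.) Neither the construction nor the search needs to know $k$.

### D. Limits of Sharing

Call a sequence of spaces $\mathcal M_G$, one for each number $G$ of groups, *explicitly $\eta$-shattered* if each contains a point $x$, radii $r_g$, and points $y_S$ satisfying (2) with $T=\{1,\dots,G\}$. We require that $x$, the radii, the map $S\mapsto y_S$ and the distances be computable in time polynomial in $G$.

**Theorem 3.** *Assume SETH, and fix an explicitly $\eta$-shattered sequence and constants $\delta,C>0$. No index for pools in these spaces solves $(1+\eta/2)$-ANNS with query-time weights using preprocessing time $N^C\exp(\log^CG)$ and query time $N^{1-\delta}\exp(\log^CG)$. This holds even if all queries use the same point, known in advance.*

(The proof is in Appendix F.) With a known query point, the fixed-weight problem is trivial, so the hardness comes entirely from the weights.

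Theorems 1 and 3 give a dichotomy. Consider a class of spaces that is closed under deleting groups and has $B\le G^{O(1)}$. Suppose that, for each $c>1$, it has fixed-weight schemes with $\rho_q<1$ and $A=N^{o(1)}G^{O(1)}$.

- If $t_\eta(x)$ is bounded over the class for every $\eta$, then every approximation factor above 1 is achievable for all weights in time $N^{1-\Omega(1)}\exp(\log^{O(1)}G)$.
- If it is unbounded for some $\eta$, and the witnesses are explicit, then this conclusion contradicts SETH.

We next turn to Theorem 2. For summaries, both the power of $G$ and the power of $B$ are necessary, up to the constant in the exponent. Two examples in $\mathbb R^r$ show this. In both, every $D_w$ comes from a seminorm, so $k=O(r)$. We take $q=0$ and $\varepsilon\le1$.

- View $\mathbb R^r$ as the polynomials of degree below $r$, with $d_g(f,f')=|f(g)-f'(g)|$. Take the $\binom G{r-1}$ samples $\prod_{g\in T}(\xi-g)$ with $|T|=r-1$. Each is the only sample vanishing on its set $T$, so a summary contains them all.
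- Use the $r$ coordinate distances and the $\binom{n+r-1}{r-1}$ samples $(3^{v_1},\dots,3^{v_r})$, where the $v_g$ are nonnegative integers with sum $n$. Here $B=O(n)$. Replacing one sample by another at least triples some coordinate, so again a summary contains them all.

A large power of $B$ is needed even to return one neighbor for one weight vector.

**Theorem 4.** *Assume SETH, and fix $c\ge1$ and $\delta>0$. No index with polynomial preprocessing time solves $c$-ANNS with query-time weights in time $N^{1-\delta}$, even for one-dimensional groups with*

$$G\le\log^2N,\qquad k=O\big(\sqrt{\log N}\,\log\log N\big),\qquad B=2^{\Theta(\sqrt{\log N})}.$$

(The proof is in Appendix G.) On these instances, $(G\log N)^{O(k)}B^{O(1)}=N^{o(1)}$. Hence the single-metric bound $2^{O(k)}\log N$ has no analogue for weighted sums, even when $k$ bounds the dimension under every weighting. The same parameters show that the exponent of $B$ in Theorem 2 cannot be lowered to $o(k/\log\log B)$.

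## IV. Examples

This paper is theoretical and reports no experiments. Two examples illustrate the range of its hypotheses.

### A. Data on a Union of Subspaces

Suppose that the samples lie in a union of $n$ affine subspaces of dimension $r$, and that each $d_g$ comes from a seminorm of the ambient space. Then so does each $D_w$, and hence $k=O(r+\log n)$. For fixed $r$ and $n$, Theorem 2 is polynomial in $G$, $B$ and $1/\varepsilon$. The query need not lie near the subspaces.

### B. Many High-Dimensional Groups

Let the samples be independent standard Gaussian vectors, split into $G\le N$ Euclidean groups of dimension $m\ge144\eta^{-2}\ln(2G)$. Fix a sample $x$. Call $d_g(x,y)$ *atypical* if it differs from its conditional mean by more than an $\eta/3$ fraction. The mean is at least $\sqrt m/2$, so for $y\ne x$ this has probability at most $2e^{-\eta^2m/72}$, independently over the groups.

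If $n$ groups are shattered at $x$, then in each of them one of the two ranges in (2) contains no typical value. Two different witnesses are therefore atypical in at least $n-1$ groups each, and one of them is not $x$. This happens for some $x$ with probability at most $N^2(2Ge^{-\eta^2m/72})^{n-1}$. Thus, with high probability,

$$t_\eta(\mathcal X)=O\big(1+\log N/(\eta^2m)\big).$$

Also $B=O(\log N)$ with high probability. For instance, $G\approx2^{(\log N)^{1/3}}$ and $m\approx\log^2G$ satisfy Corollary 1 for any $\delta<1$, although the doubling dimension is $\Omega(\log N)$.

## V. Conclusion

The cost of sharing an index among all weightings is governed by the number of dissimilarities that vary independently around a point. When that number is bounded, fixed-weight methods carry over with their query exponents. When it is unbounded on an explicit family, SETH rules out strongly sublinear search. Under a joint doubling assumption, one graph also provides the Pareto-front retrieval proposed in [1].

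The constant $K$ in Theorem 1 is large, and we have not optimized it. We do not know whether $H$ can be reduced to $(GB)^{O(t)}$, or whether the factor $c+2$ for unrestricted queries can be reduced to $c$.

## Appendix A. Lemmas: Counting Patterns

Counting shattered patterns by splitting along one coordinate is a technique of [18], [19], [20]. We develop the version needed here.

Fix a center $x\in\mathcal M$. The *level* of a sample $y$ in group $g$ is $\ell_g(y)=\lfloor\log d_g(x,y)\rfloor$, with $\log0=-\infty$.

**Each group has at most $B+4$ finite levels.** Samples at distance less than $1/2$ from $x$ are at mutual distance less than 1, hence 0, so they share one level. The remaining distances lie in an interval $[a,a+2^B]$ with $a\ge1/2$, which meets at most $B+3$ levels.

Fix an integer $W\ge7$. A *pattern* is a set $T$ of groups with integers $(a_g)_{g\in T}$. A set $Y\subseteq\mathcal X$ *realizes* it if, for every $S\subseteq T$, some $y\in Y$ has

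$$a_g\le\ell_g(y)<a_g+W\quad(g\in S),\qquad \ell_g(y)\le a_g-2\quad(g\in T\setminus S).$$

Let $\pi(Y)$ count the patterns realized by $Y$, including the empty pattern. Then $\pi$ is monotone, $\pi(\emptyset)=0$, and $\pi=1$ on singletons.

A realized pattern satisfies (2) with $r_g=2^{a_g-1}$ and any $\eta\le2^{-W-1}$. Each $a_g$ has at most $W(B+4)$ possible values. Therefore

$$\pi(\mathcal X)\le\big(1+GW(B+4)\big)^{t_\eta(x)}\qquad\text{for }\eta\le2^{-W-1}.\tag{5}$$

**Lemma 3.** *Let $Y_0,\dots,Y_n\subseteq Y$, and fix a group $g$. Suppose that for each $i\ge1$ there is an integer $a^{(i)}$ with $a^{(i)}\le\ell_g<a^{(i)}+W$ on $Y_i$ and $\ell_g\le a^{(i)}-2$ on $Y_0\cup\dots\cup Y_{i-1}$. Then $\pi(Y)\ge\sum_i\pi(Y_i)$.*

*Proof.* Consider an index $i$ and a pattern realized by $Y_i$. If the pattern involves $g$, or if no earlier set realizes it, leave it unchanged. Otherwise, extend it by $a_g=a^{(i)}$. The extension is realized by the union of $Y_i$ and the earlier set. In both cases we obtain a pattern realized by $Y$.

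This assignment is injective. If the resulting pattern does not involve $g$, then $i$ is the first index realizing it. If it involves $g$ and was unchanged, then $\min_{Y_i}\ell_g<a_g\le\max_{Y_i}\ell_g$. If it was extended, then $\max_{Y_0\cup\dots\cup Y_{i-1}}\ell_g<a_g\le\min_{Y_i}\ell_g$. All these ranges are disjoint, so $a_g$ determines both $i$ and the case. ∎

For $\nu\ge5$ and nonempty $Y$, put $\Psi(Y)=|Y|/\pi(Y)^\nu$. Call a nonempty set $Z$ *tight* if none of its nonempty subsets has larger $\Psi$. Every nonempty $Y$ contains a tight set $Z$ with $\Psi(Z)\ge\Psi(Y)$.

**Lemma 4.** *Let $\mu$ be the uniform distribution on a tight set $Z$, and fix a group $g$. Either $\ell_g=-\infty$ throughout $Z$, in which case we call $g$ trivial, or there is an integer $m_g$ such that the tails*

$$\alpha_j=\mu(\ell_g\ge m_g+j),\qquad\lambda_j=\mu(\ell_g\le m_g-j),\qquad\omega_j=\alpha_j+\lambda_j$$

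*satisfy the following:*

*(a) $\alpha_{j+1}\le2\alpha_j^\nu\le\alpha_j/8$ for all $j\ge1$;*

*(b) $\lambda_{j+1}\le\omega_j^\nu$ for $1\le j\le(W+1)/2$;*

*(c) $\omega_2\le1/10$.*

*Proof.* Tightness gives $\pi(Z')\ge\mu(Z')^{1/\nu}\pi(Z)$ for all $Z'\subseteq Z$. Subsets of $Z$ as in Lemma 3 therefore satisfy $\sum_i\mu(Y_i)^{1/\nu}\le1$. If one of them has measure $1-v$, the other terms sum to at most $1-(1-v)^{1/\nu}\le v$. This proves:

$(*)$ If one of the sets has measure $1-v$, the others have total measure at most $v^\nu$.

(a) For an integer $a$, apply $(*)$ to $Y_0=\{\ell_g<a\}$ followed by the individual levels $a+1,a+3,\dots$. Apply it again with the levels $a+2,a+4,\dots$. Adding the results gives

$$\mu(\ell_g\ge a+1)\le2\mu(\ell_g\ge a)^\nu.$$

Let $m_g$ be a median of $\ell_g$. If $m_g=-\infty$, take $a$ below all finite levels. Then $v=\mu(\ell_g>-\infty)\le1/2$ satisfies $v\le2v^\nu$, so $v=0$ and $g$ is trivial. Otherwise $\alpha_1\le1/2$, and (a) follows.

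(b) Apply $(*)$ to $Y_0=\{\ell_g\le m_g-j-1\}$ and $Y_1=\{|\ell_g-m_g|<j\}$. The latter spans $2j-1\le W$ levels and has measure $1-\omega_j$.

(c) Apply $(*)$ to $Y_0=\{\ell_g\le m_g-2\}$ and $Y_1=\{m_g\le\ell_g\le m_g+2\}$. By (a), $\alpha_2\le1/16$ and $\alpha_3\le1/128$. Hence $\lambda_2\le(1/2+1/128)^5<0.034$, and $\omega_2<0.1$. ∎

## Appendix B. Proof of Lemma 1

Take $W=2h+5$ and $\nu=5+\lceil(\log G)^{1/h}\rceil$. Call two samples *close* if, in every group, their levels are both $-\infty$ or differ by at most $2h+2$. Greedily choose a maximal set $Y$ in which no two members are close, and assign each sample to a close member of $Y$. Finite levels within a class differ by at most $4h+4$, which gives the ratio $\sigma$.

To bound $|Y|$, take a tight $Z\subseteq Y$ with $\Psi(Z)\ge\Psi(Y)$. In each nontrivial group, Lemma 4 gives $\omega_{j+1}\le3\omega_j^\nu\le\omega_j^{\nu-1}$ for $2\le j\le h+1$. Thus

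$$\omega_{h+2}\le10^{-(\nu-1)^h}\le10^{-\log G}\le\frac1{2G}.$$

At least half of $Z$ therefore has $|\ell_g-m_g|\le h+1$ in every nontrivial group. These points are pairwise close, so there is at most one of them. Hence $\Psi(Y)\le\Psi(Z)\le|Z|\le2$, and $|Y|\le2\pi(\mathcal X)^\nu$. Now apply (5). ∎

## Appendix C. Proof of Theorem 1

Set

$$\sqrt\tau=\frac{\varepsilon}{128\,c\,\sigma^2(18c\sigma)^h},\qquad\eta=\min\Big\{2^{-2h-6},\ \frac{c_0\tau}{12}\Big\}.$$

Let $s=O(t)$ be the sample size in Proposition 2 for accuracy $\tau/4$. In this appendix, implied constants depend on $c,\varepsilon,\delta$.

Fix a query and write $D=D_w$. Put $c'=c$ if $t_\eta(q)\le t$, and $c'=c+2$ otherwise.

There are at most $hN^2$ nonempty buckets. Fix the coins of the stored structures. By the repetition in the construction, with probability at least $0.95$, the joint answer to $q$ is correct for every pair $(P,\hat w)$. Condition on this event. The groups drawn by the probes remain independent of it.

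**Lemma 5.** *Let $z\in P=P(y,C,i)$. With probability at least $0.8$, a probe of $P$ returns a point $z'$ with*

$$D(q,z')\le c'D(q,z)+16c\sigma^2\sqrt\tau\,\big(D(q,y)+D(q,z)\big).$$

*Proof.* The bucket lies in one class around $y$. Hence $d_g(q,v)\le u_g$ for all $v\in P$ and all $g$, and

$$U\le2\big(D(q,y)+\sigma^2D(y,z)\big)\le4\sigma^2\big(D(q,y)+D(q,z)\big).\tag{6}$$

If $U=0$, every point of $P$ is at distance zero from $q$. Otherwise, put $\gamma=\sqrt\tau\,U$ and define the pseudometric

$$\hat D(a,v)=U\Big(\frac1s\sum_{l=1}^s\big(d_{g_l}(a,v)/u_{g_l}\big)^p\Big)^{1/p},$$

with no terms omitted. On $P\cup\{q\}$, we have $\mathbb E\hat D^p=D^p$.

*Omitted terms.* For a group omitted in (3), the quantity $(d_g(q,v)/u_g)^p$ varies by at most $\tau$ over $v\in P$. Indeed, if $u_g<1/2$, all points of $P$ are at mutual $d_g$-distance zero. If $u_g>2^{B+1}/\tau$, the variation is at most $p2^B/u_g\le\tau$. Correctness under $D_{\hat w}$ thus gives $\hat D(q,z')^p\le c^p\hat D(q,z)^p+\tau U^p$, and so

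$$\hat D(q,z')\le c\hat D(q,z)+\gamma.\tag{7}$$

*Uniform convergence.* Let $a\in\{q,z\}$ satisfy $t_\eta(a)\le t$. On the groups with $u_g>0$, consider the $[0,1]$-valued functions

$$f_v(g)=\big(d_g(a,v)/(2u_g)\big)^p,\qquad v\in P.$$

Suppose that they fat-shatter $T$ with margin $\beta=c_0\tau/4$ and thresholds $\theta_g$. Then $\beta\le\theta_g\le1$. Put $r_g=2u_g\theta_g^{1/p}$. The low distances are at most $r_g$, and the high distances lie in $[(1+\beta/3)r_g,\ r_g/\beta]$. So $T$ is $\eta$-shattered at $a$, and $|T|\le t$.

By Proposition 2, with probability at least $0.9$, we have $|\hat D(a,v)^p-D(a,v)^p|\le\tau U^p$ for all $v\in P$. Consequently,

$$|\hat D(a,v)-D(a,v)|\le\gamma\qquad\text{for all }v\in P.\tag{8}$$

(Case $t_\eta(q)\le t$.) Use (8) with $a=q$. Together with (7), it gives $D(q,z')\le cD(q,z)+(c+2)\gamma$.

(General case.) Use (8) with $a=z$, which is a sample. Proposition 2 applied to a single function also gives $\hat D(q,z)\le D(q,z)+\gamma$ with probability at least $0.9$. Then

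$$D(z,z')\le\hat D(z,q)+\hat D(q,z')+\gamma\le(c+1)D(q,z)+(c+3)\gamma.$$

In both cases, $D(q,z')\le c'D(q,z)+4c\gamma$. Now apply (6). ∎

**Number of rounds.** Every nonzero value of $D(q,\cdot)$ on $\mathcal X$ lies in $[v,2Gv]$ for some $v=w_g^{1/p}2^\ell$, where $\ell$ is a finite level of group $g$ around $q$. There are at most $G(B+4)$ such numbers $v$. A round is repeated only after the distance halves, so each layer takes $O(GB\log G)$ rounds.

**Correctness.** Let $R_i=\min_{v\in\mathcal X_i}D(q,v)$. We show by downward induction that the final $y_i$ satisfies $D(q,y_i)\le(1+\varepsilon)c'R_i$. This is clear for $i=h$.

Consider a round in layer $i$. Write $\beta_j=D(q,y_j)$ at its start, and let $z\in\mathcal X_i$ attain $R_i$. Note that $R_i\le\beta_j$ for all $j\ge i$. Let $j\ge i$ be the smallest index such that $z$ links to $y_j$. It exists because every sample links to the root.

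For $i\le l<j$, the point $z$ does not link to $y_l$. The class of $y_l$ around $z$ therefore contains a point $y'$ of greater height, which lies in $\mathcal X_{l+1}$. Hence

$$R_{l+1}\le D(q,y')\le R_i+\sigma(R_i+\beta_l)\le3\sigma\beta_l.$$

By induction, $\beta_{l+1}\le2c'R_{l+1}\le18c\sigma\beta_l$. It follows that $\beta_j\le(18c\sigma)^h\beta_i$.

The round probes the bucket $P(y_j,C,i)$ that contains $z$. If one of these probes succeeds in the sense of Lemma 5, the new distance $\beta_i'$ satisfies

$$\beta_i'\le c'R_i+32c\sigma^2\sqrt\tau\,(18c\sigma)^h\beta_i=c'R_i+\varepsilon\beta_i/4.$$

Since each probe is repeated $O(\log(hGB))$ times, this holds in all rounds with probability at least $0.95$. In the last round of the layer, $\beta_i\le2\beta_i'$. Therefore $\beta_i'\le c'R_i/(1-\varepsilon/2)\le(1+\varepsilon)c'R_i$, which completes the induction.

**Cost.** A class containing the root produces one link. For any other class, suppose that $n$ members lie in a layer $i\le h-2$. They all receive links exactly when none survives to the next layer. Their expected contribution is $n(1-N^{-1/h})^n\le N^{1/h}$. Layer $h-1$ contains at most $N^{1/h}$ non-root samples in expectation. Each class thus produces at most $hN^{1/h}$ links in expectation.

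Each link puts a sample into at most $h$ buckets. If $M$ is the bound on the number of classes in Lemma 1, the expected total bucket size is $O(MN^{1+\delta})$. Also $|\mathcal W|\le(GB)^{O(t)}$, and a structure on $n\le N$ points has size at most $AnN^{\rho_u}$. This gives the space bound.

A query makes $M(GB)^{O(1)}$ probes, each of cost $(GB)^{O(t)}AN^{\rho_q}\log N$. This gives the time bound. All steps of the construction take time polynomial in $N$, $A$ and $H$. ∎

## Appendix D. Proof of Lemma 2

**Lemma 6.** *If the joint doubling dimension is at most $k$, then $t_\eta(x)=O(k\log(1/\eta))$ for all $x\in\mathcal M$.*

*Proof.* Let $T$ be $\eta$-shattered at $x$, with $|T|=t\ge1$. Put $w_g=r_g^{-p}/t$ on $T$ and $w_g=0$ elsewhere. The witnesses have $D_w$-diameter at most $2/\eta$.

By the Gilbert–Varshamov bound, there are at least $e^{t/8}$ subsets of $T$ whose pairwise symmetric differences have size at least $t/4$. Their witnesses are at least $\eta/4$ apart. Halving the diameter $\lceil\log(16/\eta^2)\rceil$ times separates them all, so $e^{t/8}\le2^{k\lceil\log(16/\eta^2)\rceil}$. ∎

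Use Appendix A with center $q$, $W=7$ and $\nu=5$. By (5) and Lemma 6, $\pi(\mathcal X)\le(GB)^{O(k)}$. Define

$$\psi_g(y,z)=\Big(\frac{d_g(y,z)}{d_g(q,y)+d_g(q,z)}\Big)^p\in[0,1],\qquad\psi=\sum_g\psi_g,$$

with $0/0=0$. The next lemma alternates concentration with doubling. The potential $\Psi$ ensures that we pay for the number of patterns only once over all steps.

**Lemma 7.** *Let $\Delta>0$, and suppose that $\psi\le\Delta$ on all pairs of a nonempty set $Y\subseteq\mathcal X$. Then some nonempty $Y'\subseteq Y$ has $\psi\le\Delta/2$ on all pairs and $\Psi(Y')\ge2^{-29k-1}\Psi(Y)$.*

*Proof.* Take a tight $Z\subseteq Y$ with $\Psi(Z)\ge\Psi(Y)$. Trivial groups contribute nothing to $\psi$ on $Z$, so we give them weight zero and ignore them. For the other groups, put $w_g=2^{-pm_g}$. Let $y,z$ be independent and uniform in $Z$, and put $e_g=\mathbb E\psi_g(y,z)$. Then $\sum_ge_g\le\Delta$.

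*Tails.* Fix $g$. Suppose that one of $y,z$ has $|\ell_g-m_g|\ge4$ and the other has $|\ell_g-m_g|\le1$. One of their distances to $q$ is then more than four times the other, so $\psi_g\ge(3/5)^2$. By Lemma 4(c), $e_g\ge2\cdot0.9\cdot0.36\,\omega_4$. With Lemma 4(b), this gives

$$\omega_4\le2e_g,\qquad\lambda_5\le\omega_4^5\le10^{-4}\omega_4\le e_g/16.\tag{9}$$

*Mean distance.* If both levels are at most $m_g+3$, then $w_gd_g(y,z)^p\le2^{10}\psi_g(y,z)$. For $i\ge0$, the larger level equals $m_g+4+i$ with probability at most $2\omega_48^{-i}$, by Lemma 4(a). In that case $w_gd_g(y,z)^p\le4^{6+i}$. Summing,

$$\mathbb E\,w_gd_g(y,z)^p\le2^{10}e_g+2^{14}\omega_4\le2^{16}e_g.$$

Hence some $z_0\in Z$ has $\mathbb E_yD_w(y,z_0)^p\le2^{16}\Delta$.

*Selection.* Call $g$ *deep* for $y$ if $\ell_g(y)\le m_g-5$. By (9), the expected number of deep groups is at most $\Delta/16$. By two applications of Markov's inequality, at least half of the points $y\in Z$ have at most $\Delta/4$ deep groups and satisfy $D_w(y,z_0)^p\le2^{18}\Delta$.

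Apply the doubling property 29 times to these points. This gives at most $2^{29k}$ parts, within each of which $D_w^p\le2^{-10}\Delta$. Let $Y'$ be the largest part. Since $\pi(Y')\le\pi(Z)$, it has the required potential.

Finally, let $y,z\in Y'$. If $g$ is not deep for $y$, then $d_g(q,y)\ge2^{m_g-4}$, and so $\psi_g(y,z)\le2^8w_gd_g(y,z)^p$. Therefore $\psi(y,z)\le\Delta/4+2^8\cdot2^{-10}\Delta=\Delta/2$. ∎

Now let $F$ be the set kept by Prune, and suppose that $z$ was kept before $y$. Some group has $d_g(y,z)>\varepsilon d_g(q,y)$. In that group,

$$d_g(q,y)+d_g(q,z)\le2d_g(q,y)+d_g(y,z)\le(3/\varepsilon)\,d_g(y,z).$$

Thus $\psi\ge\varepsilon^2/9$ on all distinct pairs of $F$.

Assume that $F$ is nonempty, and apply Lemma 7 repeatedly, starting from $F$ and $\Delta=G$. After $n=\lfloor\log(9G/\varepsilon^2)\rfloor+1$ steps, we have $\Delta<\varepsilon^2/9$. The remaining set is then a singleton, whose potential is 1. Hence

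$$|F|\le2^{(29k+1)n}\,\pi(\mathcal X)^5\le(GB/\varepsilon)^{O(k)}.\qquad∎$$

## Appendix E. Proof of Theorem 2

**Search.** Fix $y\in\mathcal X$. We claim that some $z_i\in F_i$ satisfies

$$d_g(z_i,y)\le2^{B-i}+\tfrac\varepsilon2\,d_g(q,y)\qquad\text{for all }g.\tag{10}$$

This holds for $i=0$. Given $z_i$, some out-neighbor $z'$ has $d_g(z',y)\le d_g(z_i,y)/4$ for all $g$. Pruning keeps a point $z_{i+1}$, possibly $z'$ itself, such that for all $g$,

$$d_g(z_{i+1},z')\le\tfrac\varepsilon4\,d_g(q,z')\le\tfrac\varepsilon4\big(d_g(q,y)+d_g(z',y)\big).$$

Thus $d_g(z_{i+1},y)\le\frac12d_g(z_i,y)+\frac\varepsilon4d_g(q,y)$, which proves (10).

For $i=B+1$, the first term in (10) is $1/2$. The left side is either 0 or at least 1, so it is at most $\varepsilon d_g(q,y)$. Hence $F_{B+1}$ is an $\varepsilon$-summary. By Lemma 2, every $F_i$ has size at most $(GB/\varepsilon)^{O(k)}$. With out-degree $(GB)^{O(k)}$, the search takes time $(GB/\varepsilon)^{O(k)}$.

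**Construction.** A single sample is its own out-neighbor. Otherwise, split the pool into halves and build their graphs recursively. Both halves inherit the bounds $k$ and $B$.

For each sample $x$, search both graphs with query $x$ and $\varepsilon=1/4$. The union of the two outputs is a $1/4$-summary of the whole pool, and we use it as the out-neighborhood of $x$. Its size is $(GB)^{O(k)}$ by Lemma 2, at every depth of the recursion. Each of the $O(\log N)$ depths costs $N(GB)^{O(k)}$. ∎

## Appendix F. Proof of Theorem 3

We reduce from Proposition 3. The gap comes from the protocol of Aaronson and Wigderson [24], used as in [25].

Put $v=\lceil\log N/(\log\log N)^2\rceil$ and $u=\lceil m/v\rceil=O((\log\log N)^3)$. Choose a prime $Q\in[\log N,2\log N]$. For large $N$, it exceeds $u$ and $v$.

Arrange each binary vector $a$ in $u$ rows of length $v$, padding with zeros. Let $a_i$ be the polynomial over $\mathbb F_Q$ of degree below $v$ whose values at $1,\dots,v$ form row $i$. Put $\Phi_{ab}=\sum_ia_ib_i$. Since $Q>u$, the vectors $a$ and $b$ are orthogonal exactly when $\Phi_{ab}$ vanishes at $1,\dots,v$.

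Take the space with $G=Q^{u+1}$ groups, indexed by pairs $(\xi,\zeta)\in\mathbb F_Q\times\mathbb F_Q^u$. There are $Q^{v-1}=N^{o(1)}$ polynomials $\Phi$ of degree at most $2v-2$ that vanish at $1,\dots,v$. For each of them, build an index on the witnesses $y_{S(a,\Phi)}$, labeled by the stored vectors $a$, where

$$S(a,\Phi)=\Big\{(\xi,\zeta):\ \sum_ia_i(\xi)\zeta_i\ne\Phi(\xi)\Big\}.$$

Given $b$, query every index at the center $x$. Use weight $r_g^{-p}/Q$ on the $Q$ groups $g=(\xi,b_1(\xi),\dots,b_u(\xi))$, and weight zero elsewhere.

If $\Phi=\Phi_{ab}$, none of these groups lies in $S(a,\Phi)$, so the witness is at distance at most 1. Otherwise, at least $Q-2v$ of them do. The distance is then at least $(1+\eta)(1-2v/Q)$, which exceeds $1+\eta/2$ for large $N$.

Thus, if some $a$ is orthogonal to $b$, the index for $\Phi_{ab}$ returns the label of an orthogonal vector, with its usual success probability. We check every returned label directly. Since $\log G=O((\log\log N)^4)$, we have $\exp(\log^CG)=N^{o(1)}$. The preprocessing is polynomial and the query time is $N^{1-\delta+o(1)}$, where we may assume $\delta<1$. This contradicts Proposition 3. ∎

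## Appendix G. Proof of Theorem 4

Take an instance of Proposition 3, and put $G=m$ and $j=\lceil\sqrt{\log N}\rceil$. Choose a prime $Q\in[2^j,2^{j+1}]$, so that $Q^j\ge N$, and $Q>G$ for large $N$.

Give each stored vector $a$ its own polynomial $f_a$ of degree below $j$ over $\mathbb F_Q$, and read its values as integers in $\{0,\dots,Q-1\}$. Represent $a$ by the sample $x\in\mathbb R^G$ with

$$x_g=G^{\,2(f_a(g)+Qa_g)}.$$

Let $d_g$ be the distance in coordinate $g$. The coordinates are integers, so we may take $B=\Theta(Q\log G)$.

**Gap.** For a query vector $b$, use $q=0$ and $w=b$. If $a$ is orthogonal to $b$, its sample is at distance at most $G^{2Q-1}$. Otherwise, it is at distance at least $G^{2Q}$. Once $G>c$, a $c$-ANNS query therefore decides orthogonality.

**Dimension.** Fix any weights $w$ and any subset $Y$ of samples with $D_w$-diameter $\Delta>0$. Call coordinate $g$ of $x\in Y$ *large* if $w_g^{1/p}x_g>\Delta/(2G)$.

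Each coordinate takes at most one large value on $Y$. Two different large values would have ratio at least $G^2$, and hence weighted difference greater than $(G^2-1)\Delta/(2G)>\Delta$.

Partition $Y$ according to the set of large coordinates. Two samples in one part agree in their large coordinates, and have weighted difference at most $\Delta/(2G)$ in each other coordinate. Each part therefore has diameter at most $\Delta/2$.

If two samples are both large in the same $j$ coordinates, their polynomials agree at $j$ points, so the samples coincide. A part is thus determined by its first $j$ large coordinates, or by all of them if there are fewer. There are at most $(G+1)^j$ parts, so

$$k\le j\log(G+1)=O\big(\sqrt{\log N}\,\log\log N\big).$$

Proposition 3 completes the proof. ∎
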